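# Deterministic chaos acts as an exact ridge in random binary networks trained on o(N) stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-replica mean-field theory predicts that the kernel of a chaotic binary network has a jump Δ at perfect overlap, which should regularize learning. Learning, however, involves many trajectories that share one finite set of synapses. We analyze this many-trajectory problem for N asynchronously updated binary neurons with independent Gaussian couplings. All update times and thresholds are frozen, so that the network is deterministic. Stimuli of fixed dimension d are imprinted as initial states, the readout time is fixed, and the stimulus distribution obeys a mild non-concentration condition. We prove that an observer who records P = o(N) trajectories cannot predict the response to a new stimulus with squared error per neuron asymptotically below Δ. For P = o(N), the unregularized readout converges to kernel ridge regression with ridge exactly Δ. If also P → ∞, it fits almost all noisy labels exactly and still learns every square-integrable target. The threshold is sharp: with Gaussian label noise, consistency fails when P is of order N. For bounded stimulus densities that are bounded below on an open set, the continuous part of the kernel has eigenvalues of order $n^{-1-1/(2d)}$.

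## I. Introduction

Networks that signal with all-or-nothing events amplify small perturbations very quickly [1]. In cortex, such sensitivity has been interpreted as noise that a neural code must overcome [2]. Population responses nevertheless carry a structured representation of the stimulus [3]. Can the instability of a deterministic circuit be useful to a neuron that learns from it?

Bauer, Keup, Kadmon and Helias [4] recently proposed that it can. Building on the two-replica theory of Keup et al. [5], they computed the kernel of a binary recurrent network and found a jump at perfect overlap. A jump in a kernel has the algebraic form of a ridge penalty. They concluded that chaos regularizes the readout and permits benign overfitting.

This argument sends the number of neurons N to infinity at a fixed number of stimuli P. Generalization concerns the regime in which P also grows. The readout then inverts a P × P matrix, and knowledge of its individual entries does not control the inverse. Moreover, the apparent noise in all P responses is generated by the same synapses, so that it might be correlated or predictable. Rigorous mean-field limits for disordered dynamics [6–8] concern a fixed number of trajectories and do not address this question.

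Results from learning theory do not settle it either. Benign overfitting is understood for linear models [9] and for random features of high-dimensional inputs [10]. In fixed dimension, interpolation with standard kernels is inconsistent [11,12]. Haas et al. [12] restored consistency at infinite width by adding to the kernel a spike whose height and width are tuned to the sample size.

Here, we show that a finite binary network with Gaussian couplings needs no such tuning. For imprinted stimuli of fixed dimension and a fixed readout time, its chaos is equivalent to a ridge throughout the range P = o(N). For P of order N the readout is no longer consistent. The main step is a lower bound on the prediction error of every observer with access to o(N) trials.

The paper proceeds as follows. Section II defines the network, the readout and the mean-field kernel. Section III states the results and explains their mechanisms, and Sec. IV discusses their scope. The appendices contain the proofs.

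## II. Background

### A. Discrete signaling with frozen randomness

We consider neurons $\phi_i\in\{-1,1\}$ with inputs $h_i=\sum_jJ_{ij}\phi_j$, where the $J_{ij}$ are independent $\mathcal N(0,1/N)$. Each neuron has a Poisson clock of rate one. At each ring, an independent threshold θ is drawn and the neuron is updated:

$$\phi_i\leftarrow\operatorname{sgn}(h_i-\theta),\qquad \mathbb P(\theta\le h)=\tfrac12\big(1+T(h)\big).\tag{1}$$

The activation T is any nondecreasing right-continuous function with limits ±1 at ±∞. It absorbs the gain g of Ref. [4]. The choice T = sgn gives θ = 0.

Stimuli lie in a closed cap $\mathcal X$ of angular radius π/4 in the sphere $S^d\subset\mathbb R^{d+1}$, with d ≥ 1. Any bounded subset of $\mathbb R^d$ embeds in $\mathcal X$ by appending a large constant coordinate and normalizing. A stimulus sets the initial state $\phi_x(0)=\operatorname{sgn}(Vx)$, where V has independent standard normal entries.

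The matrices J and V, the ring times and the thresholds are drawn once and shared by all stimuli. The normalized response

$$u_x(t)=\phi_x(t)/\sqrt N$$

is therefore a deterministic function of x in a given network. Two runs *merge* if they reach the same state at the same time. They then agree forever.

We fix d, T and a readout time $t_R>0$, and omit the time argument when it equals $t_R$. Constants c, C may depend on the fixed parameters but not on N or P. A probability is *negligible* if it is smaller than every power of 1/N, uniformly in the stimuli. The complementary event holds *with overwhelming probability* (w.o.p.). We write $o_{\mathbb P}$ for little-o in probability.

### B. The unregularized readout

Let $(x_a,y_a)$, $a=0,\dots,P$, be i.i.d. and independent of the network. Index 0 is the test point. We assume $\mathbb Ey^2<\infty$ and put $f(x)=\mathbb E[y\,|\,x]$. The stimulus distribution μ is assumed to satisfy

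$$\mathbb P\big(\angle(x_0,x_1)\le r\big)\le Cr\qquad(r>0).\tag{2}$$

This holds for every bounded density on $\mathcal X$, and also for a bounded density on a smooth compact curve.

Let U have rows $u_{x_1},\dots,u_{x_P}$, and let Y be the vector of training labels. The least-squares readout of minimum norm is

$$\hat f(x)=u_x\cdot U^+Y,\tag{3}$$

where $U^+$ is the pseudoinverse. It contains no regularization.

### C. The mean-field kernel

Let h, h′ be standard normal variables with correlation 1 − ε. The two-replica equation of Ref. [5] for the decorrelation ε of two runs is

$$\dot\epsilon=v(\epsilon):=G(\epsilon)-\epsilon,\qquad G(\epsilon)=\mathbb E\,|T(h)-T(h')|.\tag{4}$$

Denote its flow by $\Phi_t$. Because $G(\epsilon)\asymp\sqrt\epsilon$ near zero, the limit

$$\Delta(t)=\lim_{\epsilon\downarrow0}\Phi_t(\epsilon)$$

is positive for all t > 0. For T = sgn one has $G(\epsilon)=\frac2\pi\arccos(1-\epsilon)$, and $\Delta(t)\sim2t^2/\pi^2$ for small t.

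Setting $\Phi_t(0):=\Delta(t)$, we define the continuous part of the kernel by

$$k_t(x,x')=1-\Phi_t\big(\tfrac2\pi\angle(x,x')\big).\tag{5}$$

It is positive semidefinite (Appendix A), and $k_t(x,x)=1-\Delta(t)$. Write $k=k_{t_R}$ and $\Delta=\Delta(t_R)$. The predictor proposed in Ref. [4] is kernel ridge regression,

$$\hat f_\Delta(x)=k(x,X)\,\big(k(X,X)+\Delta I\big)^{-1}Y,\tag{6}$$

where $X=(x_1,\dots,x_P)$.

## III. Results

### A. Chaos keeps linearly many responses well conditioned

Among P stimuli in dimension d, some are within distance $O(P^{-1/d})$ of one another. For any fixed continuous kernel, the smallest eigenvalue of the kernel matrix thus tends to zero. The binary network behaves differently.

**Theorem 1.** *Fix $t_1\in(0,t_R]$. There are $c_0,c_1>0$ with the following property. For any deterministic list of $P\le c_0N$ stimuli in $\mathcal X$, w.o.p. and for all $t\in[t_1,t_R]$, the Gram matrix of the distinct vectors among $u_{x_1}(t),\dots,u_{x_P}(t)$ has all eigenvalues at least $c_1$.*

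The word "distinct" is needed because very close stimuli may merge. Under Eq. (2), the expected fraction of merged stimuli is O(P/N).

The proof (Appendix D) first projects out the smooth part of the code. The residuals are nearly orthogonal in pairs. Subsequent threshold operations turn this pairwise property into a bound for every linear combination.

### B. Determinism is invisible in o(N) trials

Consider an observer who knows V, all ring times and thresholds, and all stimuli, including $x_0$. The observer also records the input $h_i$ at every ring in $[0,t_R]$ in each of the P training runs. Only J is hidden. Let $\mathcal G$ be the σ-field of this information.

Call a sequence of subspaces $W_N\subset\mathbb R^N$ *admissible* if $W_N$ is $\mathcal G$-measurable and its dimension is bounded by a deterministic o(N).

**Theorem 2.** *Assume Eq. (2).*

*(a) If P = o(N), then every admissible sequence satisfies*

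$$\operatorname{dist}^2(u_{x_0},W_N)\ge\Delta-o_{\mathbb P}(1).$$

*(b) Let P → ∞, and let $W_N$ be the span of the training responses. Then $\operatorname{dist}^2(u_{x_0},W_N)\to\Delta$ in probability if and only if P = o(N).*

A single guess of the response corresponds to $\dim W_N=1$. Part (a) therefore applies to all prediction methods, including nonlinear ones that try to reconstruct J. By part (b), linear projection onto the recorded responses already attains the bound.

The mechanism is that unpredictability reproduces itself. The observer has measured each row of J in only o(N) directions. If a fraction ρ of the squared norm of the test state lies outside these directions, the next input to that neuron has an unknown component of variance ρ. Thresholding converts this into output variance G(ρ). The unpredictable fraction thus grows at least as fast as the solution of Eq. (4). Theorem 1 forces it to leave zero at once.

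The usual cavity argument is not available here, because altering one neuron changes the trajectory macroscopically. We combine Gaussian conditioning [15] with the Gaussian smoothing used in PAC-Bayesian analysis [16,17] (Appendices B and E).

### C. The unregularized readout performs ridge regression

**Theorem 3.** *Assume Eq. (2) and $\mathbb Ey^2<\infty$.*

*(a) If P = o(N), then $\hat f$ fits all but $o_{\mathbb P}(P)$ training labels exactly, and*

$$\|\hat f-\hat f_\Delta\|_{L^2(\mu)}\to0\quad\text{in probability}.$$

*If also P → ∞, then $\|\hat f-f\|_{L^2(\mu)}\to0$ in probability.*

*(b) Suppose that $y-f(x)$ is independent Gaussian noise of variance $\sigma^2>0$, and that $\alpha N\le P\le N/\alpha$ for some α > 0. Then there is c > 0 such that, for all large N,*

$$\mathbb P\big(\|\hat f-f\|^2_{L^2(\mu)}\ge c\big)\ge c.$$

With Gaussian label noise, P → ∞ and P = O(N), the readout is thus consistent exactly when P = o(N). Part (a) needs no smoothness of f and holds even for one-dimensional stimuli. No network parameter depends on P.

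Part (b) adapts a known obstruction that applies to general feature maps [13,14]. The content of the theorem is that an untuned chaotic network reaches this limit.

### D. The spectrum consists of a power law and a flat floor

**Theorem 4.** *Let μ have a bounded density that is bounded below on some open subset of $\mathcal X$. The eigenvalues of the kernel k on $L^2(\mu)$ satisfy*

$$cn^{-\nu}\le\lambda_n\le Cn^{-\nu},\qquad\nu=1+\frac1{2d}.$$

*For each fixed n, the n-th largest eigenvalue of $UU^\top/P$ tends to $\lambda_n$ in probability as N, P → ∞. If moreover P = o(N), the empirical eigenvalue distribution of $UU^\top$ converges in probability to the point mass at Δ.*

The exponent does not depend on the activation or on the readout time. It lies below the value 1 + 2/d required of a differentiable code [3], and it approaches one for large d. As for feedforward kernels [19], it is set by the singularity at perfect overlap. Here the initial state gives $\epsilon\propto\angle(x,x')$, and the flow takes a square root.

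## IV. Discussion

The jump of the two-replica kernel has two operational meanings in the finite network. It is the optimal error in predicting a response from a growing number P = o(N) of other trials. It is also the ridge applied by an unregularized readout. Theorem 2 thereby gives a precise form to the identification of chaos with noise [2], and Theorem 3 establishes the benefit proposed in Ref. [4].

Discreteness is responsible for the jump. In a rate network with Lipschitz activation and frozen noise, Grönwall's inequality bounds the amplification of distances in finite time, so that no jump forms. A different question, prediction of a rate neuron's future from its own past, is studied in Ref. [21].

The results have definite limits. We treat Gaussian couplings, imprinted stimuli, and fixed d and $t_R$. Persistent input, which Ref. [4] uses for its comparison with recordings, is not covered, and the exponent of Theorem 4 should not be transferred to that protocol. We obtain no convergence rate for the risk and make no claim about the risk for P ≫ N. Its exact value at fixed P/N remains open, as does the extension to integrate-and-fire neurons.

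## Appendix A: The mean-field flow

We use Mehler's formula [22]. If ζ, ζ′ are standard normal with correlation q, then

$$\mathbb E[g(\zeta)g'(\zeta')]=\sum_j\hat g(j)\hat g'(j)q^j,$$

where the hats denote coefficients in the orthonormal Hermite basis.

Put $G_\theta(\epsilon)=1-\mathbb E[\operatorname{sgn}(h-\theta)\operatorname{sgn}(h'-\theta)]$, so that $G=\mathbb E_\theta G_\theta$. By Mehler's formula, $F(q):=1-G(1-q)$ is a power series with nonnegative coefficients summing to one. Hence G is increasing and concave on [0,1] and smooth on (0,2). Also $v\le0$ on [1,2], because $F(q)\ge q$ for $q\le0$.

Write $h,h'=a\pm b$ with independent $a\sim\mathcal N(0,1-\epsilon/2)$ and $b\sim\mathcal N(0,\epsilon/2)$. The two signs differ when $|a-\theta|<|b|$. Therefore

$$c\sqrt\epsilon\le G(\epsilon)\le C\sqrt\epsilon\qquad(0\le\epsilon\le3/2).\tag{A1}$$

Concavity and the bound $|F(-q)-F(-q')|\le|F(q)-F(q')|$ for $q,q'\ge0$ show that G is ½-Hölder on [0,2].

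Choose $\epsilon_1>0$ with $v\ge c\sqrt\epsilon$ on $(0,\epsilon_1]$. Then Δ(t) is positive for t > 0 and increasing. For $\epsilon\le\epsilon_1$ we have $\partial_\epsilon\Phi_t(\epsilon)=v(\Phi_t(\epsilon))/v(\epsilon)$. The interval $[\epsilon_1,3/2]$ is invariant and v is Lipschitz on it. For $t\le t_R$ and arguments at most 3/2, it follows that

$$0\le\partial_\epsilon\Phi_t(\epsilon)\le C\epsilon^{-1/2},\qquad|\Phi_t(\epsilon)-\Phi_t(\epsilon')|\le C|\epsilon-\epsilon'|^{1/2}.\tag{A2}$$

We have $0<\Delta(s)<\epsilon_1$ for small s > 0, and an orbit cannot reach a positive zero of v in finite time. Thus $v(\Delta)>0$, which gives

$$\Phi_{t_R}(\epsilon)-\Delta\asymp\sqrt\epsilon\qquad(\epsilon\downarrow0).\tag{A3}$$

For $x\ne x'$, the value $q_t=k_t(x,x')$ is the unique solution of

$$q_t=e^{-t}\tfrac2\pi\arcsin(x\cdot x')+\int_0^te^{-(t-s)}F(q_s)\,ds.$$

The Picard iterates started from zero are power series in $x\cdot x'$ with nonnegative coefficients. These coefficients increase along the iteration and sum to at most one. Monotone convergence, and continuity at $x=x'$, give

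$$k_t(x,x')=\sum_{j\ge0}b_j(t)\,(x\cdot x')^j,\qquad b_j\ge0,\quad b_j>0\text{ for odd }j.\tag{A4}$$

This is a continuous-time form of the branching representation of compositional kernels [20]. In particular $k_t$ is positive semidefinite.

The functions $k(\cdot,x')$ span a dense subspace of $L^2(\mu)$. Indeed, if g is orthogonal to all of them, Eq. (A4) shows that all odd moments of $g\,d\mu$ vanish. This signed measure is then invariant under $x\mapsto-x$. Since $\mathcal X$ and $-\mathcal X$ are disjoint, it is zero.

## Appendix B: Gaussian fields along adaptive trajectories

Let $\xi_i=\sqrt N(J_{ij})_j\sim\mathcal N(0,I_N)$, so that $h_i=\xi_i\cdot u$. Condition on the ring times, thresholds and initial states. Running the network is then a *query process*: at each step, a row i and a vector e are chosen as functions of the earlier answers, and $\xi_i\cdot e$ is revealed.

Let $\Pi_i$ be the projection onto the span of the vectors queried so far on row i, and put $m_i=\Pi_i\xi_i$. By induction, given the history, the rows are independent with laws $\mathcal N(m_i,I-\Pi_i)$. An informative query adds a unit vector e to the range of $\Pi_i$. It adds ζe to $m_i$, where ζ is standard normal and independent of the history.

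**Lemma 1 (completion).** *Fix a deterministic $w\in\mathbb R^{N\times p}$ and positive semidefinite $p\times p$ matrices $A_i$. Let $Z_i\sim\mathcal N(0,I_p)$ be independent auxiliary vectors. There are independent $X_i\sim\mathcal N(0,A_i)$ such that, at the end of a finite query process,*

$$X_i=w^\top m_i+(A_i-w^\top\Pi_iw)^{1/2}Z_i\quad\text{whenever }w^\top\Pi_iw\preceq A_i.$$

*The same holds conditionally on an intermediate stage of the process, with $m_i$ and $\Pi_i$ replaced by their increments and with $A_i$ measurable at that stage.*

*Proof.* Freeze $(m_i,\Pi_i)$ just before the first query that would violate the inequality. This can be decided before the answer is seen. Define $X_i$ by the displayed formula with the frozen values. For deterministic $\lambda_i\in\mathbb R^p$, the frozen process

$$\exp\sum_i\Big(\mathrm i\,\lambda_i^\top w^\top m_i+\tfrac12\lambda_i^\top w^\top\Pi_iw\lambda_i\Big)$$

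is a bounded martingale with mean one. Averaging first over the $Z_i$ gives $\mathbb E\exp(\mathrm i\sum\lambda_i\cdot X_i)=\exp(-\frac12\sum\lambda_i^\top A_i\lambda_i)$. Since $\Pi_i$ only increases, a row that satisfies the inequality at the end was never frozen. ∎

The next lemma passes from deterministic to arbitrary random vectors. It is a form of the smoothing argument of Refs. [16,17].

**Lemma 2 (transfer).** *Let $\mathcal E(w)$, $w\in\mathbb R^n$, be jointly measurable events, each of probability at most p. Let u be any random vector with $|u|^2\le R$. Let $z\sim\mathcal N(0,I_n)$ be independent of everything else. Then, for ω > 0,*

$$\mathbb P\big(\mathcal E(u+\omega z)\big)\le\sqrt p\;e^{R/(2\omega^2)}.$$

*Proof.* The density of $\mathcal N(u,\omega^2I)$ with respect to $\mathcal N(0,\omega^2I)$ has second moment $e^{|u|^2/\omega^2}$. Apply Cauchy–Schwarz under the product of $\mathbb P$ and $\mathcal N(0,\omega^2I)$. ∎

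**Lemma 3.** *Consider two runs with deterministic initial states. W.o.p., any two normalized states u, u′ that they visit in $[0,t_R]$ satisfy*

$$\Big|\frac1N\sum_i|T(\xi_i\cdot u)-T(\xi_i\cdot u')|-G(1-u\cdot u')\Big|\le N^{-1/12}.$$

*Proof.* W.o.p. each clock rings at most $\log^2N$ times. Condition on such clocks and on the thresholds. By a union bound, it suffices to treat one pair of steps. After the runs, query u and u′ on every row.

For each of the N + 1 possible overlaps q, let $A_q$ have diagonal entries $1+N^{-1/5}$ and off-diagonal entries q. For fixed $w\in\mathbb R^{N\times2}$, Lemma 1 gives i.i.d. pairs $(X_i,X_i')\sim\mathcal N(0,A_q)$. Put $\delta=N^{-1/11}$ and $O(x)=T(x+\delta)-T(x-\delta)$. Then

$$\mathbb E|T(X_i)-T(X_i')|=G(1-q)+O(N^{-1/10}),\qquad\mathbb E\,O(X_i)\le C\delta.$$

Let $\mathcal E(w)$ be the event that, for some q, the empirical mean of $|T(X_i)-T(X_i')|$ or of $O(X_i)+O(X_i')$ deviates from its expectation by more than δ. Hoeffding's inequality bounds its probability by $CNe^{-cN^{9/11}}$. By Lemma 2 with $\omega=N^{-1/4}$, the event is negligible at $w=(u,u')+\omega z$.

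Each row has been queried $O(\log^2N)$ times. So w.o.p. all of $\Pi_iz$, $z^\top m_i$ and $Z_i$ have polylogarithmic size. For $q=u\cdot u'$, this implies

$$0\preceq A_q-w^\top\Pi_iw\preceq2N^{-1/5}I.$$

Lemma 1 now gives $|X_i-\xi_i\cdot u|\le\delta$ and $|X_i'-\xi_i\cdot u'|\le\delta$ for every i. By monotonicity of T, replacing the true inputs by $X_i,X_i'$ changes the i-th summand by at most $O(X_i)+O(X_i')$. The total error is at most Cδ. ∎

## Appendix C: Two replicas

We need Eq. (4) with a polynomial error, uniformly in the initial distance. Let $D_t$ be the number of sites at which two runs differ. Put $\hat\epsilon_t=2D_t/N$ and $t_0=N^{-1/36}$.

**Lemma 4.** *Take deterministic initial states with $\hat\epsilon_0\le5/4$. The runs merge by time $t_0$ with probability at most $2^{-D_0}$ plus a negligible term. W.o.p., if they have not merged by $t_0$, they do not merge by $t_R$, and*

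$$\sup_{t\le t_R}|\hat\epsilon_t-\Phi_t(\hat\epsilon_0)|\le CN^{-1/72}.$$

*Proof.* **Escape from zero.** Fix a small δ > 0. W.o.p. there are at most $2Nt_0$ rings by time $t_0$. If $D_0>\delta N/2$, then $D_t\ge\delta N/4$ up to that time.

Otherwise, stop the process when the number of rings reaches δN/2. Reveal each row at the first ring of its neuron. At least N/2 neurons agree in both runs and have not yet rung. Their rows are independent of the past. By Eq. (A1), D increases at rate at least $c\sqrt{ND}$. It decreases at rate at most D, and $D\le\delta N$.

For small δ, the upward rate is at least twice the downward rate. So $2^{-D}$ is a supermartingale, which gives the merging bound.

Next let $\Psi(D)=e^{-\sqrt D}\mathbf 1_{D\ge1}$. An upward step lowers Ψ by at least $c\Psi/\sqrt D$. A downward step raises it by at most $2\Psi/\sqrt D$. Its drift is thus at most

$$(-c\sqrt N+2\sqrt D)\Psi\le-c'\sqrt N\,\Psi.$$

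By Markov's inequality, w.o.p. either $D_{t_0}=0$ or $\hat\epsilon_{t_0}\ge ct_0^2$.

**Tracking the flow.** Given J, the pair of runs is a Markov chain. Write $\hat\epsilon=y+M$, where M is a martingale started at zero and

$$\dot y=\frac1N\sum_i|T(\xi_i\cdot u_t)-T(\xi_i\cdot u'_t)|-\hat\epsilon_t.$$

Jumps have size 2/N and total rate at most N. Hence $\sup|M|\le N^{-1/3}$ w.o.p. By Lemma 3 and the Hölder continuity of G,

$$\dot y=v(y)+O(N^{-1/24})\quad\text{while }y\in(0,3/2].$$

Suppose that the runs have not merged by $t_0$, so that $y(t_0)\ge ct_0^2$. At the level $ct_0^2$ we have $v\ge c't_0\gg N^{-1/24}$. Also $v\le0$ above 1. Thus y stays in $[ct_0^2,3/2]$ during $[t_0,t_R]$, and the runs do not merge.

By Eq. (A2),

$$\Big|\frac d{ds}\Phi_{t-s}(y(s))\Big|\le\frac{CN^{-1/24}}{t_0}=CN^{-1/72}\qquad(t_0\le s\le t).$$

Up to time $t_0$, we have $|y(s)-\Phi_s(\hat\epsilon_0)|\le4t_0$. By Eq. (A2), this initial error contributes at most $C\sqrt{t_0}=CN^{-1/72}$. ∎

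For stimuli x, x′, the number $D_0$ is binomial with parameters N and $\angle(x,x')/\pi$. So w.o.p., unless the runs merge by time $t_0$,

$$|u_x(t)\cdot u_{x'}(t)-k_t(x,x')|\le N^{-1/80}\qquad(t\le t_R).\tag{C1}$$

This remains true if $O(\sqrt N)$ initial signs are changed independently of J, the clocks and the thresholds.

The merging probability is at most $e^{-N\angle(x,x')/2\pi}$ plus a negligible term. Under Eq. (2), therefore,

$$\mathbb P(x_0\text{ merges with one of }x_1,\dots,x_P)\le CP/N.\tag{C2}$$

## Appendix D: Proof of Theorem 1

**Lemma 5.** *There is γ > 0 with the following property. For $P\le N$, w.o.p. and for all $t\in[t_1/2,t_1]$, the Gram matrix K of the distinct responses satisfies*

$$K\succeq S\succeq0,\qquad|S_{ab}-\Delta(t)\delta_{ab}|\le N^{-\gamma},\tag{D1}$$

*for some matrix S.*

*Proof.* Put $\delta=N^{-1/80}$ and $M=\lceil\delta^{-1/(2d+2)}\rceil$. Take a 1/M-net of $\mathcal X$ with at most $CM^d$ points. For each net point $\tilde x$, start M auxiliary runs from $\operatorname{sgn}(V\tilde x)$, flipping each sign independently with probability $N^{-1/2}$. There are $L\le C\delta^{-1/2}$ auxiliary runs $\tilde u_l$.

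W.o.p. each of them starts at Hamming distance at least $\sqrt N/2$ from every other run, and so merges with none. By Eq. (C1), the joint Gram matrix of the distinct responses and the auxiliary runs is $k_t+\Delta(t)I$, up to entrywise error δ.

Let S be the Gram matrix of the responses after projecting out the span of the auxiliary runs. Then $0\preceq S\preceq K$, and

$$\alpha^\top S\alpha=\min_\beta\Big|\sum_a\alpha_au_a-\sum_l\beta_l\tilde u_l\Big|^2.$$

Let $|\alpha|_1\le2$. Since $k_t$ is positive semidefinite and $2\delta L\le\Delta(t)$ for large N, the expression under the minimum is at least

$$\Delta(t)(|\alpha|^2+|\beta|^2)-\delta(2+\sqrt L|\beta|)^2\ge\Delta(t)|\alpha|^2-8\delta.$$

For an upper bound, spread each $\alpha_a$ evenly over the M runs of the net point nearest to $x_a$. By Eq. (A2), this gives at most $\Delta(t)|\alpha|^2+CM^{-1/2}$. Polarization proves the claim. ∎

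**Lemma 6.** *Let K have size at most N and unit diagonal, and let it satisfy Eq. (D1) for some $t\in[t_1/2,t_1]$. Let $h\sim\mathcal N(0,K)$, let θ be an independent threshold, and put $\chi_a=\operatorname{sgn}(h_a-\theta)$. There is c > 0 such that, for large N and every unit vector β,*

$$\mathbb P(|\beta\cdot\chi|\ge c)\ge c.$$

*Proof.* Write $h_a=h_a'+\sqrt{S_{aa}}\,\zeta_a$. Here $h'\sim\mathcal N(0,K-S)$, and ζ is an independent vector of standard normals with correlation matrix R. Then $\chi_a=\operatorname{sgn}(\zeta_a-\vartheta_a)$, where $\vartheta_a=(\theta-h_a')/\sqrt{S_{aa}}$.

Choose $C_1$ so that $\mathbb P(|\vartheta_a|>C_1)\le1/4$ for all a. With probability at least 1/2,

$$\sum_a\beta_a^2\,\mathbf 1_{|\vartheta_a|\le C_1}\ge\tfrac12.$$

Condition on such values of $(h',\theta)$.

Fix an integer $j>1/\gamma$. The off-diagonal entries of R are $O(N^{-\gamma})$. By diagonal dominance, every entrywise power $R^{\circ l}$ with $l\ge j$ has its spectrum in [1/2, 3/2].

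Split $H=\beta\cdot\chi$ into its Gaussian polynomial components $H_l$ of degree l. Mehler's formula gives, for $l\ge j$,

$$\tfrac12\sum_a\beta_a^2\hat\chi_a(l)^2\le\|H_l\|_2^2\le\tfrac32\sum_a\beta_a^2\hat\chi_a(l)^2.$$

The coefficient $\hat\chi_a(l)$ is a nonzero multiple of $e^{-\vartheta_a^2/2}\mathrm{He}_{l-1}(\vartheta_a)$. Consecutive Hermite polynomials have no common zero. Hence $H^-=\sum_{l\le j+1}H_l$ has norm $A=\|H^-\|_2\ge c$. The upper bound gives $\|H\|_2\le A+2\le CA$.

Gaussian hypercontractivity [22] states that a polynomial of degree l has $L^4$ norm at most $3^{l/2}$ times its $L^2$ norm. Thus $\|H^-\|_4\le CA$. By Hölder's inequality,

$$A^2=\mathbb E[HH^-]\le\tfrac12A^2+\|H\|_2\|H^-\|_4\,\mathbb P(|H|>A/2)^{1/4}.$$

The last probability is therefore bounded below. ∎

*Proof of Theorem 1.* We adapt the small-ball method [18] to dependent rows. Condition on V, the clocks, and the evolution up to $t_1/2$. Keep one stimulus for each distinct state at that time, and let $P'\le P$ be their number.

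W.o.p., $n\ge cN$ neurons ring exactly once in $[0,t_R]$ and do so during $(t_1/2,t_1]$. List their outputs $\chi^1,\dots,\chi^n\in\{\pm1\}^{P'}$ in order of time. Each of these neurons uses a row and a threshold that are independent of the past.

Call a step *regular* if the current Gram matrix satisfies Eq. (D1). This depends only on the past. By Lemma 5, w.o.p. all steps are regular. By Lemma 6 and Azuma's inequality, there are $a\in(0,1)$ and c > 0 such that the event

$$\mathcal E(w)=\Big\{|w|\ge\tfrac12,\ \text{all steps are regular},\ \sum_l(w\cdot\chi^l)^2<an\Big\}$$

has probability at most $e^{-cn}$ for every fixed w.

Let β be a unit vector minimizing $\sum_l(\beta\cdot\chi^l)^2$, and put $\omega^2=a/(16P')$. By Markov's inequality, with probability at least 1/2 over z,

$$|\omega z|\le\tfrac12\quad\text{and}\quad\sum_l(\omega z\cdot\chi^l)^2\le an/4.$$

If all steps are regular and the minimum is below an/4, then $\mathcal E(\beta+\omega z)$ occurs for these z. By Lemma 2, this situation has probability at most $2\exp(-cn/2+8P'/a)$. That is negligible when $c_0$ is small.

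The n neurons keep their values throughout $[t_1,t_R]$. So the Gram matrix dominates $N^{-1}\sum_l\chi^l\chi^{l\top}\succeq(an/4N)I$ at all these times. ∎

## Appendix E: Proof of Theorem 2(a)

Let P = o(N) and write $u(t)=u_{x_0}(t)$. Order the queries so that the training runs come first and the test run second. Let $m_i^{\mathcal G}$ and $\Pi_i^{\mathcal G}$ be the values after the training runs. A subscript B denotes restriction to the coordinates in B.

### 1. One update converts ρ into G(ρ)

**Lemma 7.** *Fix $s\le t_R$, $\rho\in(0,1]$ and an admissible sequence W. Let the clocks determine a set B of neurons and one ring of each, with threshold $\theta_i$. Put $u=u(s)$ and $\chi_i=\operatorname{sgn}(\xi_i\cdot u-\theta_i)$. Then*

$$\operatorname{dist}^2(\chi_B,W_B)\ge|B|\,G(\rho)-\#\{i\in B:|\Pi_i^{\mathcal G}u|^2>1-\rho\}-o_{\mathbb P}(N).$$

*Proof.* After the test run, query u on every row. Let $m_i$ and $\Pi_i$ be the final values. The mean number of queries per row is $r=(P+1)t_R+1=o(N)$. Fix a small κ > 0. Constants may depend on ρ but not on κ.

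**A deterministic vector.** Fix $w\in\mathbb R^N$. Put

$$p_i=|\Pi_i^{\mathcal G}w|^2,\qquad I=\{i\in B:p_i\le1-\rho+\kappa\}.$$

Apply Lemma 1 to the training runs with $A_i=1-\rho+\kappa$. This gives i.i.d. Gaussian variables $X_i$. For $i\in I$, the conditional law of $X_i$ given $\mathcal G$ is $\mathcal N(m_i^{\mathcal G}\cdot w,\,1-\rho+\kappa-p_i)$.

Apply Lemma 1 again to the remaining queries, with $A_i=1+\kappa-p_i$ for $i\in I$, and add $m_i^{\mathcal G}\cdot w$. This gives variables $\tilde h_i$, $i\in I$, which are independent given $\mathcal G$, with laws $\mathcal N(m_i^{\mathcal G}\cdot w,\,1+\kappa-p_i)$. Moreover,

$$\tilde h_i=m_i\cdot w+(1+\kappa-|\Pi_iw|^2)^{1/2}Z_i\quad\text{if }|\Pi_iw|^2\le1+\kappa.\tag{E1}$$

Put $\tilde\chi_i=\operatorname{sgn}(\tilde h_i-\theta_i)$. Let $\mathcal V_i(x)$ be the variance of $\operatorname{sgn}(x+\sqrt\rho\,\zeta-\theta_i)$ over a standard normal ζ. Given $\mathcal G$, the variable $\tilde h_i$ has the law of $X_i+\sqrt\rho\,\zeta$. The law of total variance gives

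$$\operatorname{Var}(\tilde\chi_i\,|\,\mathcal G)\ge\mathbb E[\mathcal V_i(X_i)\,|\,\mathcal G]\qquad(i\in I).$$

Given the clocks and thresholds, the $\mathcal V_i(X_i)$ are independent. They lie in [0,1] and have means $G_{\theta_i}(\rho)+O(\sqrt\kappa)$. By Jensen's inequality, Hoeffding's exponential moment bound for their sum over B also holds for its conditional expectation given $\mathcal G$. Outside probability $e^{-2\kappa^2N}$, we obtain

$$\sum_{i\in I}\operatorname{Var}(\tilde\chi_i\,|\,\mathcal G)\ge\sum_{i\in B}G_{\theta_i}(\rho)-|B\setminus I|-C\sqrt\kappa N.$$

We now use the distance argument of Ref. [24]. Conditional independence gives

$$\mathbb E[\operatorname{dist}^2(\tilde\chi_I,W_I)\,|\,\mathcal G]\ge\sum_{i\in I}\operatorname{Var}(\tilde\chi_i\,|\,\mathcal G)-\dim W.$$

Talagrand's inequality [23] states that a convex 1-Lipschitz function of independent variables in [−1,1] deviates from its median by more than b with probability at most $4e^{-b^2/16}$. Apply it to the distance, with $b=\kappa\sqrt N$. Outside an event $\mathcal E(w)$ of probability $Ce^{-c\kappa^2N}$, for large N,

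$$\operatorname{dist}^2(\tilde\chi_I,W_I)\ge\sum_{i\in B}G_{\theta_i}(\rho)-|B\setminus I|-C\sqrt\kappa N,\tag{E2}$$

$$\#\{i\in I:|\tilde h_i-\theta_i|\le\kappa^{1/4}\}\le C\kappa^{1/4}N.\tag{E3}$$

The second bound follows from Hoeffding's inequality, because each $\tilde h_i$ has conditional variance at least ρ.

**The true state.** Choose $\omega^2=(Nr)^{-1/2}$, so that $\omega^{-2}=o(N)$ and $\omega^2r\to0$. By Lemma 2, Eqs. (E2) and (E3) hold at $w=u+\omega z$ with probability tending to one.

Both $\mathbb E|\Pi_iz|^2$ and $\mathbb E(m_i\cdot z)^2$ are at most r. So all but $o_{\mathbb P}(N)$ rows satisfy $\omega|\Pi_iz|\le\kappa/3$ and $\omega|m_i\cdot z|\le\kappa$. For these rows:

- If $i\in B$ and $|\Pi_i^{\mathcal G}u|^2\le1-\rho$, then $i\in I$.
- Since $\Pi_iu=u$, we have $\big||\Pi_iw|^2-1\big|\le\kappa$.
- If $i\in I$, Eq. (E1) gives $|\tilde h_i-\xi_i\cdot u|\le\kappa+\sqrt{2\kappa}\,|Z_i|$.

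With probability tending to one, at most $C\sqrt\kappa N$ rows have $|Z_i|>\kappa^{-1/4}/2$. By Eq. (E3), the vectors $\tilde\chi_I$ and $\chi_I$ then differ in at most $C\kappa^{1/4}N$ coordinates. Replacing one by the other in Eq. (E2) costs at most $C\kappa^{1/8}N$.

Finally, $\operatorname{dist}(\chi_B,W_B)\ge\operatorname{dist}(\chi_I,W_I)$, and $\sum_BG_{\theta_i}(\rho)=|B|G(\rho)+o_{\mathbb P}(N)$. Since κ was arbitrary, the lemma follows. ∎

### 2. Propagation in time

Define $\rho(t)\in[0,1]$ as the supremum of all $\rho\ge0$ such that

$$\mathbb P\big(\operatorname{dist}^2(u(t),W_N)\ge\rho\big)\to1\quad\text{for every admissible sequence}.$$

We must show that $\rho(t_R)\ge\Delta$.

Consider a time block $(s,s+\delta]$. With probability tending to one it contains at most $3\delta N/2$ rings. Then $|u(t)-u(s)|^2\le6\delta$ throughout the block. In particular, ρ is continuous.

Call a ring in the block *altered* if its outcome would change on replacing the current state by u(s). Given J, altered rings occur at rate

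$$\tfrac12\sum_i|T(\xi_i\cdot u(t))-T(\xi_i\cdot u(s))|.$$

By Lemma 3 and Eq. (A1), this rate is at most $CN\sqrt\delta$. So, with probability tending to one,

$$\text{the block contains at most }CN\delta^{3/2}\text{ altered rings}.\tag{E4}$$

**Positivity.** Fix t > 0, put s = t/2, and take δ < t/2. Let B consist of the neurons that ring exactly once in $[0,t_R]$ and do so in $(s,s+\delta]$. Then $|B|/N\to\delta e^{-t_R}$.

For $i\in B$, the range of $\Pi_i^{\mathcal G}$ is the span of the training states just before the ring of i. Apply Theorem 1 to $x_0,\dots,x_P$ with $t_1=s$, and use Eq. (C2). With probability tending to one, the test state has squared distance at least $c_1$ from this span, for all $i\in B$. For small δ,

$$|\Pi_i^{\mathcal G}u(s)|\le\sqrt{1-c_1}+\sqrt{6\delta}\le\sqrt{1-c_1/2}.$$

Lemma 7 and Eq. (E4) yield

$$\sqrt{\rho(t)}\ge\big(\delta e^{-t_R}G(c_1/2)\big)^{1/2}-C\delta^{3/4}.$$

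For small δ the right side is positive. Thus ρ(t) > 0 for all t > 0.

**Growth.** Fix s and $0<\rho'<\rho(s)$. Choose $L_N\to\infty$ with $L_NP=o(N)$. Only $o_{\mathbb P}(N)$ neurons ring more than $L_N$ times. For each other neuron, the range of $\Pi_i^{\mathcal G}$ is $\mathcal G$-measurable and has dimension at most $L_NP$. Apply the definition of ρ(s) to these ranges, choosing for each N the index with the largest failure probability. It follows that

$$\#\{i:|\Pi_i^{\mathcal G}u(s)|^2>1-\rho'\}=o_{\mathbb P}(N).\tag{E5}$$

Divide [0,t] into blocks of length δ. Let $B_l$ consist of the neurons whose last ring before t lies in $(l\delta,(l+1)\delta]$. Then

$$\frac{|B_l|}N\to\int_{l\delta}^{(l+1)\delta}e^{-(t-s)}\,ds.$$

For $i\in B_l$, recompute the last update using $u(l\delta)$. By Eq. (E4), this changes at most $CN\sqrt\delta$ coordinates in total.

The squared distance from W is at least the sum of the squared distances of the restrictions to the disjoint sets $B_l$. Apply Lemma 7 and Eq. (E5) to each block. We find

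$$\sqrt{\rho(t)}\ge\Big(\sum_lG(\rho(l\delta))\int_{l\delta}^{(l+1)\delta}e^{-(t-s)}\,ds\Big)^{1/2}-C\delta^{1/4}.$$

Letting δ → 0 gives

$$\rho(t)\ge y(t):=\int_0^te^{-(t-s)}G(\rho(s))\,ds.$$

By positivity, y(s) > 0 for s > 0. By monotonicity of G, we have $\dot y=G(\rho)-y\ge v(y)$. Comparison with the flow gives $y(t)\ge\Phi_{t-s}(y(s))\ge\Delta(t-s)$. Letting s ↓ 0 proves $\rho(t)\ge\Delta(t)$. ∎

## Appendix F: Proofs of Theorems 3 and 2(b)

Let K be the Gram matrix of the n = P + 1 responses, including the test response. Let $\Lambda_a$ be the squared distance of $u_{x_a}$ from the span of the others. In Secs. F1 and F2 we assume only

$$P\to\infty,\qquad n\le c_0N,\qquad\Lambda_0\ge\Delta-o_{\mathbb P}(1).\tag{F1}$$

By Theorem 2(a), this holds if P → ∞ and P = o(N).

Let $\mathcal A$ be the event of Theorem 1 at time $t_R$ for these n stimuli. On $\mathcal A$, the range of K consists of the vectors that are constant on classes of merged stimuli. Repeating responses cannot lower the smallest nonzero eigenvalue, so $\|K^+\|\le1/c_1$. For an unmerged index a, we have $(K^+)_{aa}=1/\Lambda_a$.

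### 1. The bulk of the spectrum is flat

By Eq. (F1) and exchangeability, only $o_{\mathbb P}(n)$ indices are merged, and

$$\operatorname{tr}K^+\le n/\Delta+o_{\mathbb P}(n).$$

Fix δ > 0. Partition $\mathcal X$ into L cells so small that, by Eq. (C1), w.o.p. $K_{ab}\ge1-\Delta-\delta$ within each cell. Test K on the normalized indicator vectors of the cells. The L largest eigenvalues must sum to at least $(1-\Delta-\delta)n$.

Since tr K = n, the remaining $n-o_{\mathbb P}(n)$ nonzero eigenvalues sum to at most $(\Delta+\delta)n$. Summing over them,

$$\sum\frac{(\lambda-\Delta)^2}\lambda=\sum\Big(\lambda-2\Delta+\frac{\Delta^2}\lambda\Big)\le\delta n+o_{\mathbb P}(n).$$

Hence the empirical eigenvalue distribution of K converges to the point mass at Δ.

Put $r_a=\mathbf 1_{\mathcal A}|(K^+-\Delta^{-1}I)e_a|^2$. These variables are bounded and exchangeable, and their average tends to zero. Thus $r_0\to0$ in probability, and

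$$\Lambda_0\to\Delta\quad\text{in probability}.\tag{F2}$$

### 2. Consistency

Write the full label vector as $\mathbf y=\mathbf f+\boldsymbol\eta$, where $\mathbf f_a=f(x_a)$. Suppose that $\mathcal A$ holds and that $x_0$ is unmerged. Let $\beta=(U^+)^\top u_{x_0}$, so that $\hat f(x_0)=\beta\cdot Y$. The vector $(1,-\beta)$ lies in the range of K, and K maps it to $\Lambda_0e_0$. Therefore $y_0-\hat f(x_0)=\Lambda_0(K^+\mathbf y)_0$, or

$$\hat f(x_0)-f(x_0)=\Big(1-\frac{\Lambda_0}\Delta\Big)\eta_0-\Lambda_0\big[(K^+-\Delta^{-1}I)\boldsymbol\eta\big]_0-\Lambda_0(K^+\mathbf f)_0.\tag{F3}$$

We have $\Lambda_0\le1$. The first term tends to zero in $L^2$ by Eq. (F2) and dominated convergence.

For the second term, put $\sigma^2(x)=\operatorname{Var}(y\,|\,x)$. Exchangeability and conditional independence of the label errors give

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\big[(K^+-\Delta^{-1}I)\boldsymbol\eta\big]_0^2\Big]=\frac1n\,\mathbb E\sum_a\sigma^2(x_a)r_a=\mathbb E[\sigma^2(x_0)r_0]\to0.$$

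For the third term, approximate f in $L^2(\mu)$ by a finite sum $g=\sum_j\alpha_jk(\cdot,\tilde x_j)$, as allowed by Appendix A. Put $w=\sum_j\alpha_ju_{\tilde x_j}$, which has bounded norm. Since μ has no atoms, Appendix C gives $w\cdot u_{x_0}-g(x_0)\to0$ in $L^2$. On $\mathcal A$, the matrix $K^+$ maps the vector $(w\cdot u_{x_a})_a$ to a vector of squared norm at most $|w|^2/c_1$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal A}(K^+\mathbf f)_0^2\big]=\frac1n\mathbb E\big[\mathbf 1_{\mathcal A}|K^+\mathbf f|^2\big]\le\frac{2|w|_{\max}^2}{c_1n}+\frac2{c_1^2}\|f-g\|^2_{L^2(\mu)}+o(1),$$

where $|w|_{\max}=\sum_j|\alpha_j|$. This can be made arbitrarily small.

Two exceptional cases remain. First, suppose that $\mathcal A$ holds and $x_0$ is merged. Then $\hat f(x_0)$ is the mean of the other labels in its class. By Jensen's inequality and exchangeability, its second moment on this event is at most $\mathbb E[y_0^2\mathbf 1_{x_0\text{ merged}}]$, which tends to zero. So does the second moment of $f(x_0)$ on this event.

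Second, let $\mathcal A'\supset\mathcal A$ be the event of Theorem 1 for the training stimuli alone. On $\mathcal A'$ we have $\hat f(x_0)^2\le|Y|^2/c_1$. Given the data, the failure of $\mathcal A$ is negligible. Thus $\mathcal A'\setminus\mathcal A$ contributes o(1) to the mean squared error.

We conclude that $\mathbb E[\mathbf 1_{\mathcal A'}\|\hat f-f\|^2_{L^2(\mu)}]\to0$, while $\mathbb P(\mathcal A')\to1$. So $\hat f$ is consistent.

### 3. Completion of Theorem 3(a)

The argument above also applies to the Gram matrix $k(x_a,x_b)+\Delta\delta_{ab}$, with w taken in the feature space of k. Its eigenvalues and its leave-one-out squared distances are all at least Δ. Hence $\hat f_\Delta$ is consistent whenever P → ∞. For P → ∞ with P = o(N), both predictors tend to f, and so to each other.

For fixed P, Eqs. (C1) and (C2) give $UU^\top\to k(X,X)+\Delta I$, an invertible matrix. They also give convergence in $L^2(\mu)$ of the bounded overlaps with the test response. So again $\hat f-\hat f_\Delta\to0$. General sequences P = o(N) follow by passing to subsequences.

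On $\mathcal A'$, every unmerged training label is fitted exactly. By Eq. (C2), only $o_{\mathbb P}(P)$ labels are merged. ∎

### 4. Sharpness

We follow the whitening argument of Refs. [13,14]. Put $\Sigma=\int u_xu_x^\top\,d\mu(x)$. Almost surely the rows of U lie in the range of Σ. By Cauchy–Schwarz,

$$\operatorname{rank}U=\operatorname{tr}(UU^+)\le\|U(\Sigma^+)^{1/2}\|_F\,\|\Sigma^{1/2}U^+\|_F.$$

The square of the first factor has mean at most PN. It is thus at most 2PN with probability at least 1/2.

Apply Theorem 1 and Eq. (C2) to the first $\lfloor\alpha'N\rfloor$ stimuli, with α′ small. This gives $\operatorname{rank}U\ge cN$ with probability at least $0.9-o(1)$. If $\alpha N\le P\le N/\alpha$, then $\|\Sigma^{1/2}U^+\|_F^2\ge c$ with probability at least 1/3.

Given the network and the stimuli, $\hat f-f$ is a Gaussian element of $L^2(\mu)$. Its mean squared norm is at least $\sigma^2\|\Sigma^{1/2}U^+\|_F^2$. The fourth moment of its norm is at most three times the square of the second moment. The Paley–Zygmund inequality now proves Theorem 3(b).

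The "if" part of Theorem 2(b) is Eq. (F2). For the converse, suppose that $\Lambda_0\to\Delta$ along a subsequence with $P\ge\alpha N$. Discarding training stimuli only increases $\Lambda_0$. So Eq. (F1) holds along that subsequence with $P=\lfloor\alpha'N\rfloor$, for small α′. Section F2 would then give consistency for Gaussian label noise, contradicting Theorem 3(b). ∎

## Appendix G: Proof of Theorem 4

Let $\tau(L)=\sum_{j\ge L}b_j(t_R)$ be the tail of the series (A4). Equation (A3) gives

$$\sum_jb_j\big(1-(1-\delta)^j\big)\asymp\delta^{1/4}\qquad(\delta\downarrow0).$$

Taking δ = 1/L yields $\tau(L)\le CL^{-1/4}$. Taking δ = 1/(AL) yields

$$c(AL)^{-1/4}\le\tau(L)+\frac1{AL}\sum_{1\le j<L}\tau(j)\le\tau(L)+\frac CAL^{-1/4}.$$

For a large constant A, this shows $\tau(L)\asymp L^{-1/4}$.

Let ψ be a feature map of k. The spectral tail is

$$R(n)=\sum_{j>n}\lambda_j=\min_{\dim W\le n}\int\operatorname{dist}^2(\psi(x),W)\,d\mu(x).$$

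By Eq. (A2), $|\psi(x)-\psi(x')|^2\le C\angle(x,x')^{1/2}$. Taking W to be spanned by the features of an n-point net gives $R(n)\le Cn^{-1/(2d)}$.

For the lower bound, consider points of $\mathcal X$ at mutual distances at least r. We have $0\le x\cdot x'\le e^{-|x-x'|^2/2}$. By a packing bound, the matrix with entries $(x_a\cdot x_b)^j$ has off-diagonal row sums at most 1/2 whenever $j\ge C/r^2$. The kernel matrix of these points therefore has smallest eigenvalue at least $\tau(\lceil C/r^2\rceil)/2\ge c\sqrt r$.

Choose a coordinate cube on which the density of μ is bounded below. Place in it a grid of $m\in[2n,Cn]$ points, with spacing $r\asymp n^{-1/d}$. For any W of dimension at most n, the squared distances of their features from W sum to at least $(m-n)c\sqrt r$. Averaging over shifts of the grid gives $R(n)\ge cn^{-1/(2d)}$.

Since the eigenvalues decrease,

$$n\lambda_{2n}\le R(n),\qquad An\lambda_n\ge R(n)-R(An).$$

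With A a large integer, these inequalities give $\lambda_n\asymp n^{-1-1/(2d)}$.

Finally, Appendix C gives $P^{-2}\,\mathbb E\|UU^\top-k(X,X)\|_F^2\to0$ as N, P → ∞. For a bounded positive semidefinite kernel, each fixed eigenvalue of $k(X,X)/P$ converges to the corresponding operator eigenvalue [25]. Weyl's inequality transfers this to $UU^\top/P$. The statement about the empirical eigenvalue distribution was proved in Sec. F1. ∎
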